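# Limits of singularity-driven pruning in ReLU networks: nuclear norm and L1 regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular points of the invariant set of a ReLU network are sub-networks. Nurisso et al. (2026) proposed to reach them by penalizing the nuclear norm of the Jacobian of the conservation laws, and observed that L1 regularization prunes about equally well. We determine how many neurons each penalty can leave active at a local minimizer, for $N$ training samples and arbitrarily wide layers. The nuclear norm leaves at most $96N^2$ neurons per layer at every depth, and an example with two hidden layers shows that the exponent is optimal. With $L$ hidden layers and one output, L1 leaves at most $N^L$ neurons per layer, and we construct local minimizers at which it leaves $\lfloor N/16L\rfloor^L$. Both penalties therefore force singularities in wide networks, but their guarantees can be exponentially far apart.

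## 1 Introduction

Gradient flow confines a ReLU network to an algebraic variety, its *invariant set*. Nurisso et al. (2026) proved that this variety is singular exactly where a group of neurons is cut off from the network, and that unregularized training cannot arrive there in finite time. To obtain lossless pruning, they penalized the nuclear norm of the variety's Jacobian. In their experiments this removed most neurons, and so did the L1 penalty, which acts on single edges. They gave no guarantee for either penalty and left the similarity unexplained.

Here we ask how far this pruning mechanism can go: how large can the rank of the Jacobian remain at a local minimizer of the regularized loss? We obtain four results.

- **Both penalties force singularities.** In a multilayer perceptron (MLP) with $L$ hidden layers and one output, trained on $N$ samples, every local minimizer has at most $N^L$ active neurons per layer.
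- **For the nuclear norm, depth plays no role.** Every local minimizer has at most $96N^2$ active neurons per layer, for any loss and any number of outputs. A version of this bound holds on every directed acyclic graph (DAG).
- **The quadratic bound is optimal** up to a constant, already with two hidden layers.
- **For L1, the exponent $L$ is optimal at every fixed depth.** At depth $N/32$, a local minimizer can keep $2^{N/32}$ neurons in one layer.

The two lower bounds rest on one observation: three samples can hold arbitrarily many neurons at their kinks simultaneously.

### 1.1 Related Works

**Invariant sets and singularities.** The invariant set was studied for shallow networks by Nurisso et al. (2024) and for DAGs by Nurisso et al. (2026), whose regularizer we analyze. Leroy et al. (2026) compare different invariant sets through a strictly convex potential on rescaling orbits. We use an analogous potential in Appendix A.6.

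**Sparsity of local minimizers.** Concave penalties are classically known to make all local minimizers of a linear inverse problem sparse (Rao & Kreutz-Delgado, 1999). For shallow networks, Pieper & Petrosyan (2020) bound the width of every local solution by $N$ under nonconvex penalties, and Nakhleh & Nowak (2025) treat global minimizers of $\ell^p$ penalties. Our Proposition 2 adapts this concavity argument. The depth-independent bound needs a different one, in which the surrounding weights compensate for a change in one neuron, in the spirit of Hassibi & Stork (1993).

**Width bounds for deep networks.** Deep representer theorems show that *some* minimizer has bounded width (Parhi & Nowak, 2022; Bartolucci et al., 2024; Nakhleh & Nowak, 2026). The bound of Bartolucci et al. loses a factor $N$ per layer, as does Proposition 2. The closest work is Jacot et al. (2022). For weight decay, they show that any local minimum can be realized with $N(N+1)$ neurons per layer, and that $N^2/4$ can be necessary. Weight decay does not force pruning, however, because a neuron can be split into copies at no cost. Our upper bounds apply to *every* local minimizer.

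**Samples at kinks.** Inputs near a kink reveal a neuron's weights, a fact used to reverse-engineer networks (Rolnick & Kording, 2020). Our constructions use inputs that lie on many kinks at once.

## 2 Setup and notation

**Networks.** We follow the notation of Nurisso et al. (2026), except that $L$ counts hidden layers. A network is a DAG $G$ with hidden neurons $\tilde V$, edges $E$ and weights $\theta\in\mathbb R^E$. Hidden neurons apply $\sigma(z)=\max\{z,0\}$, outputs are linear, and $f(x;\theta)$ is the function computed. Biases of hidden neurons are weights on edges leaving a constant input, and are penalized like all other weights.

Let $\tilde B$ be the incidence matrix restricted to hidden rows, with entry $+1$ at the head of an edge and $-1$ at its tail. Its columns are $\tilde B_e$. For $t\in\mathbb R^{\tilde V}$, the rescaling $T_t\theta=\theta\odot\exp(\tilde B^\top t)$ preserves $f$.

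A hidden neuron is *active* if it lies on an input–output path of nonzero weights, and *pruned* if all its incident weights vanish. In an MLP, $n_l$ is the number of active neurons in hidden layer $l$. We write $n_0$ and $n_{L+1}$ for the input and output dimensions.

**Singularities.** The invariant set $\mathcal H_G(c)=\{\theta:\tilde B\theta^2=c\}$ has Jacobian $J_G(\theta)=2\tilde B\,\mathrm{diag}(\theta)$. A point is singular when $\operatorname{rank}J_G(\theta)<|\tilde V|$. Theorem 2 of Nurisso et al. (2026) states that

$$\operatorname{rank}J_G(\theta)=|\tilde V|+1-CC(\theta).\tag{1}$$

Here $CC(\theta)$ counts the components of the undirected graph obtained by deleting the zero edges and identifying all inputs and outputs.

**Regularized training.** We consider the penalties

$$R_1(\theta)=\|\theta\|_1,\qquad R_*(\theta)=\tfrac12\|J_G(\theta)\|_*=\operatorname{tr}\Lambda^{1/2},\qquad \Lambda=\sum_e\theta_e^2\,\tilde B_e\tilde B_e^\top,$$

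and $R$ stands for either one. The loss $\mathcal L$ is any function of the outputs on the training inputs $x^{(1)},\dots,x^{(N)}$. The vector $h_v\in\mathbb R^N$ collects the activations of neuron $v$ on these inputs.

**Definition 1 (Minimal parameters).** A parameter is *$R$-minimal* if it locally minimizes $R$ among the parameters with the same outputs on the training inputs.

Every local minimizer of $\mathcal L+\lambda R$ with $\lambda>0$ is $R$-minimal.

## 3 Singularities reached by regularization

### 3.1 Both penalties induce singularities

We first check that the rank of the Jacobian counts the neurons that survive.

**Proposition 1.** *If $\theta$ is $R$-minimal, every hidden neuron is either active or pruned, and $\operatorname{rank}J_G(\theta)$ is the number of active neurons.*

*Proof.* Suppose that some nonzero edges lie on no nonzero input–output path. Each of them either starts at a neuron with zero activation or ends at a neuron that cannot influence the outputs. Shrinking them therefore preserves $f$. It strictly decreases $R_1$. It also subtracts a nonzero positive semidefinite matrix from $\Lambda$, so it strictly decreases $R_*$. Hence no such edge exists, and the rank follows from (1). ∎

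In proving upper bounds we may thus delete the pruned neurons and assume $\Lambda\succ0$.

**Proposition 2 (Layer-by-layer bound).** *If $\theta$ is an $R$-minimal parameter of an MLP, then $n_l\le Nn_{l+1}$ for $1\le l\le L$.*

*Proof.* Otherwise there is $u\in\mathbb R^{n_l}\setminus\{0\}$ such that $\sum_ku_k\theta_{kj}h_k=0$ for every neuron $j$ of layer $l+1$. For each $k$ in layer $l$, multiply all weights incident to $k$ by $\sqrt{1+tu_k}$, where $|t|$ is small. The pre-activations of layer $l+1$ do not change on the training inputs.

Both $\theta^2$ and $\Lambda$ are nonconstant affine functions of $t$. The maps $z\mapsto\sqrt z$ and $\Lambda\mapsto\operatorname{tr}\Lambda^{1/2}$ are strictly concave. Thus $R$ is strictly concave in $t$ and has no local minimum at $0$. ∎

This identifies a mechanism common to the two penalties: both are concave in the squared weights, whereas weight decay is linear in them. Once layer $l$ is wider than $N^{L-l+1}n_{L+1}$, every local minimizer is a singular point of the invariant set containing it.

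### 3.2 A bound independent of depth

For the nuclear norm, the factors of $N$ do not accumulate.

**Theorem 1 (The nuclear norm prunes to quadratic width).** *Let $\theta$ be $R_*$-minimal.*

1. *If $G$ is an MLP, then $n_l\le96N^2$ for every hidden layer, and $n_L\le24N$.*
2. *If $G$ is any DAG whose hidden neurons have at most $m$ distinct sets of out-neighbors, then $\operatorname{rank}J_G(\theta)\le48mN^2$.*

*Proof.* See Appendices A.1 and A.2. ∎

The second part covers MLPs with full skip connections between any layers, for which $m\le L$. The proof uses only the positive homogeneity of $\sigma$.

The idea is that concavity makes a neuron unstable unless the rest of its layer can compensate for it only at a high cost. This cost is governed by a product of two leverage scores. Each family of scores sums to at most $N$ over the layer, which accounts for the factor $N^2$.

### 3.3 Lower bounds

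**Locked networks.** Given a reference parameter $\theta^*$ of an MLP with one output, put

$$\varepsilon(\theta)=\max_i|f(x^{(i)};\theta)-f(x^{(i)};\theta^*)|.$$

**Definition 2 (Locked parameter).** The training inputs *lock* $\theta^*$ for $R$ if every hidden neuron of $\theta^*$ is active and, for some $C>0$, $\theta^*$ is a strict local minimizer of $R+C\varepsilon$.

**Proposition 3 (Locked networks trap training).** *Let $\theta^*$ be locked for $R$. Label the inputs by $f(\cdot;\theta^*)$, take the mean squared loss, and widen the hidden layers arbitrarily. For all sufficiently small $\lambda>0$:*

1. *$\mathcal L+\lambda R$ has a local minimizer at which all the original neurons are active.*
2. *From a nonempty open set of initializations, they stay active along every continuous path on which $\mathcal L+\lambda R$ does not increase.*

*For each such $\lambda$, both conclusions survive small perturbations of the inputs and labels.*

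*Proof.* See Appendix A.3. ∎

**Few samples can impose many equations.** At a point where the outputs are differentiable in $\theta$, a dataset imposes only $N$ linearized constraints. Kinks remove this restriction.

Call $\theta^*$ *positive* if all weights other than biases are nonnegative and each hidden neuron lies on a path of positive weights from a nonconstant input to the output $o$. Let $\zeta_v^\theta(x)$ be the affine function computed at $v$ when every ReLU is replaced by the identity, and write $\zeta_v^*=\zeta_v^{\theta^*}$.

**Definition 3 (Probe).** An input $q$ is a *probe* if $\zeta_v^*(q)\ge0$ for all hidden $v$, and the set $S(q)=\{v\in\tilde V:\zeta_v^*(q)=0\}$ is contained in one layer.

**Proposition 4 (Three samples per probe).** *Let $\theta^*$ be positive and let $\mathcal Q$ be a finite set of probes. There are $n_0+1+3|\mathcal Q|$ training inputs such that, for $\theta$ near $\theta^*$, the coefficients of $\zeta_o^\theta-\zeta_o^*$ are $O(\varepsilon(\theta))$ and*

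$$\zeta_v^\theta(q)=O(\varepsilon(\theta))\qquad\text{for all }q\in\mathcal Q\text{ and }v\in S(q).$$

*Proof.* See Appendix A.4. ∎

The number of samples does not depend on $|S(q)|$, which will be exponentially large.

**The two constructions.** The first example is a $b$-ary tree inside a fully connected network. The second consists of $b$ parallel sub-networks at widely separated scales.

**Theorem 2 (L1 can keep exponentially many neurons).** *Let $L\ge1$ and $b\ge2$. Consider the MLP with biases, input dimension $Lb$, hidden widths $b^L,b^{L-1},\dots,b$ and one output. It has a parameter that is locked for $R_1$ by at most $16Lb$ samples.*

*Proof.* See Appendix A.5. ∎

**Theorem 3 (The nuclear norm can keep quadratically many).** *Let $b\ge2$. Consider the MLP with biases, input dimension $2b$, hidden widths $b^2,b$ and one output. It has a parameter that is locked for $R_*$ by at most $28b$ samples.*

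*Proof.* See Appendix A.6. ∎

Let $W_1(N,L)$ and $W_*(N,L)$ be the largest number of active neurons in one layer at a local minimizer of the corresponding regularized loss. The maximum is over scalar-output MLPs with $L$ hidden layers, datasets of size $N$, losses and $\lambda>0$.

**Corollary 1.** *For $N\ge32L$,*

$$\Big\lfloor\frac N{16L}\Big\rfloor^L\le W_1(N,L)\le N^L.$$

*For $N\ge56$,*

$$\Big\lfloor\frac N{28}\Big\rfloor^2\le W_*(N,2)\le\sup_LW_*(N,L)\le96N^2.$$

*Proof.* The upper bounds are Proposition 2 and Theorem 1. The lower bounds follow from Proposition 3 and Theorems 2 and 3, since adding samples preserves locking. ∎

Taking $N=32L$ gives a single architecture and dataset on which L1 has a local minimizer with $2^{N/32}$ active neurons in a layer, while no local minimizer for the nuclear norm has more than $96N^2$.

## 4 Conclusion

Concavity in the squared weights forces both penalties onto singularities in wide networks, but it does not determine how many neurons remain. The worst case per layer is $\Theta(N^2)$ for the nuclear norm, taken over all depths, and $\Theta(N^L)$ for L1 at each fixed depth $L$. The regularizer of Nurisso et al. (2026) thus has a pruning guarantee that L1 cannot match, despite their similar experimental behavior.

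**Limitations.** The lower bounds use designed datasets, small $\lambda$ and weights of very different sizes, so they do not predict typical training runs. They concern local minimizers, and we do not know whether global minimizers can be equally wide. The two bounds for L1 differ by a factor depending on $L$, and we leave open whether $W_1(N,L)$ is bounded for fixed $N$. We do not prove that training converges to a local minimizer.

## A Appendix

### A.1 Derivatives of the nuclear norm

Where $\Lambda\succ0$, the function $R_*$ is smooth. Put $\rho_e=\tilde B_e^\top\Lambda^{-1/2}\tilde B_e$.

**Lemma 1.** *Assume $\Lambda\succ0$.*

*(a) The derivative of $R_*$ with respect to $\theta_e^2$ is $\rho_e/2$. For each hidden endpoint $v$ of $e$, we have $\rho_e\ge(2\Lambda_{vv})^{-1/2}$.*

*(b) Along any smooth curve of parameters, and for any hidden $v$,*

$$\frac{d^2R_*}{dt^2}\le\frac12\sum_e\rho_e\frac{d^2(\theta_e^2)}{dt^2}-\frac{\dot\Lambda_{vv}^2}{4(2\Lambda_{vv})^{3/2}}.$$

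*(c) If the edges of $F\subseteq E$ touch $r$ hidden neurons, then $\sum_{e\in F}(\rho_e\theta_e)^2\le2r$.*

*Proof.* Let $D$ be the diagonal part of $\Lambda$. Each $\tilde B_e$ has at most two nonzero entries, so $\Lambda\preceq2D$. Hence

$$P_s:=(\Lambda+sI)^{-1}\succeq P_s':=(2D+sI)^{-1}\qquad(s\ge0).$$

We use the identities

$$\dot R_*=\tfrac12\operatorname{tr}(\Lambda^{-1/2}\dot\Lambda),\qquad\Lambda^{-1/2}=\frac1\pi\int_0^\infty P_s\,s^{-1/2}ds.$$

The first gives the derivative in (a). The second gives $\Lambda^{-1/2}\succeq(2D)^{-1/2}$, and hence the bound on $\rho_e$.

Differentiating again,

$$\ddot R_*=\tfrac12\operatorname{tr}(\Lambda^{-1/2}\ddot\Lambda)-\frac1{2\pi}\int_0^\infty\operatorname{tr}(P_s\dot\Lambda P_s\dot\Lambda)\,s^{-1/2}ds.$$

Since $\dot\Lambda P\dot\Lambda\succeq0$ whenever $P\succeq0$, replacing the two copies of $P_s$ by $P_s'$, one at a time, can only decrease the trace. As $P_s'$ is diagonal, the resulting trace is at least $\dot\Lambda_{vv}^2(2\Lambda_{vv}+s)^{-2}$. Now (b) follows from $\int_0^\infty(a+s)^{-2}s^{-1/2}ds=\frac\pi2a^{-3/2}$.

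For (c), the matrix $O=\Lambda^{-1/2}\tilde B\,\mathrm{diag}(\theta)$ has orthonormal rows, and $\rho_e\theta_e=\sum_v\tilde B_{ve}O_{ve}$. Thus $(\rho_e\theta_e)^2\le2\sum_vO_{ve}^2$, where $v$ ranges over the hidden endpoints of $e$. Sum over $e\in F$. ∎

### A.2 Proof of Theorem 1

Delete the pruned neurons, so that $\Lambda\succ0$. Let $U$ be a set of hidden neurons that all have the same set $Z$ of out-neighbors. By acyclicity, no directed path joins two neurons of $U$. For $k\in U$ and $j\in Z$, define

$$A_{kj}=\rho_{kj}\theta_{kj},\qquad g_j=\sum_{k\in U}\theta_{kj}h_k,\qquad M_j=\sum_{k\in U}\frac{h_kh_k^\top}{\rho_{kj}},\qquad\tau_{kj}=\frac{h_k^\top M_j^{-1}h_k}{\rho_{kj}}.$$

Inverses are taken on the span of the $h_k$, where $M_j$ is positive definite. Taking the trace of $M_j^{-1}M_j$ gives

$$\sum_{k\in U}\tau_{kj}\le N.\tag{2}$$

**First-order condition.** Adding a vector $\eta$ with $\sum_k\eta_kh_k=0$ to $(\theta_{kj})_{k\in U}$ preserves the training outputs. By Lemma 1(a), column $j$ of $A$ is orthogonal to every such $\eta$. Hence $A_{kj}=\langle\delta_j,h_k\rangle$ for some $\delta_j$ in the span of the $h_k$. It follows that

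$$\operatorname{rank}A\le N,\qquad g_j=M_j\delta_j.\tag{3}$$

**Lemma 2 (Second-order condition).** *For each $k\in U$, we have $Y_k:=\sum_{j\in Z}A_{kj}^2\tau_{kj}>1/24$.*

*Proof.* Multiply the weights entering $k$ by $\sqrt{1+t}$. Then $h_k(t)=\sqrt{1+t}\,h_k$, and $h_i(t)=h_i$ for the other $i\in U$. Set

$$M_j(t)=M_j+t\,\frac{h_kh_k^\top}{\rho_{kj}},\qquad\theta_{ij}(t)=\frac{h_i(t)^\top M_j(t)^{-1}g_j}{\rho_{ij}}\qquad(i\in U,\ j\in Z),$$

with all $\rho_e$ frozen at $t=0$. By (3), this curve passes through $\theta$. It satisfies $\sum_i\theta_{ij}(t)h_i(t)=g_j$, so it preserves the training outputs. Therefore $\ddot R_*(0)\ge0$.

The Sherman–Morrison formula gives

$$\theta_{kj}(t)=\frac{\sqrt{1+t}}{1+t\tau_{kj}}\,\theta_{kj},\qquad\sum_{i\in U}\rho_{ij}\theta_{ij}(t)^2=g_j^\top M_j(t)^{-1}g_j=g_j^\top M_j^{-1}g_j-\frac{t\rho_{kj}\theta_{kj}^2}{1+t\tau_{kj}}.$$

The squares of the weights entering $k$ are affine in $t$. Write $d=\Lambda_{kk}$, so that $1/\rho_{kj}\le\sqrt{2d}$ by Lemma 1(a). At $t=0$ we obtain

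$$\frac12\sum_e\rho_e\frac{d^2(\theta_e^2)}{dt^2}=\sum_j\rho_{kj}\theta_{kj}^2\tau_{kj}\le\sqrt{2d}\,Y_k,$$

$$\dot\Lambda_{kk}=d-2\sum_j\theta_{kj}^2\tau_{kj}\ge d\,(1-4Y_k).$$

If $Y_k\le1/24$, then $\dot\Lambda_{kk}\ge5d/6$, and Lemma 1(b) yields

$$\ddot R_*(0)\le\sqrt{2d}\,\Big(\frac1{24}-\frac{25}{576}\Big)<0,$$

a contradiction. ∎

**Counting.** Let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto the column space of $A$. Then $\operatorname{tr}\Pi\le N$ by (3), and $A_{kj}^2\le\Pi_{kk}\|A_{\cdot j}\|^2$ by Cauchy–Schwarz.

Put $w_k=\sum_j\|A_{\cdot j}\|^2\tau_{kj}$. Lemma 2 gives $\Pi_{kk}w_k>1/24$, while (2) gives $\sum_kw_k\le N\|A\|_F^2$. Hence

$$|U|^2\le24\Big(\sum_k\sqrt{\Pi_{kk}w_k}\Big)^2\le24N^2\|A\|_F^2.\tag{4}$$

In an MLP, take for $U$ a hidden layer with the most active neurons. Its outgoing edges touch at most $2|U|$ hidden neurons, so $\|A\|_F^2\le4|U|$ by Lemma 1(c). Thus $|U|\le96N^2$.

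If $U$ is the last hidden layer, then $\rho_{kj}=(\Lambda^{-1/2})_{kk}$ does not depend on $j$, and neither does $\tau_{kj}$. Moreover, $\sum_jA_{kj}^2\le1$, because the $-A_{kj}$ are entries of row $k$ of $O$. Lemma 2 gives $\tau_{kj}>1/24$, and (2) gives $n_L\le24N$.

In a general DAG, partition the $n$ active neurons into at most $m$ classes according to their out-neighbors. Different classes have disjoint sets of outgoing edges. Summing (4) over the classes and using Lemma 1(c),

$$\frac{n^2}m\le\sum_U|U|^2\le48N^2n.$$

By Proposition 1, $n=\operatorname{rank}J_G(\theta)$. ∎

### A.3 Proof of Proposition 3

Write a parameter of the wider network as $\theta=(\theta',\theta'')$, where $\theta''$ collects the edges incident to new neurons. Near $(\theta^*,0)$, the activations and outgoing weights of the new neurons are both $O(\|\theta''\|_2)$. Hence

$$\varepsilon(\theta)\ge\varepsilon(\theta')-O(\|\theta''\|_2^2).$$

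We also have $R(\theta)\ge R(\theta')+\|\theta''\|_2$. This is clear for $R_1$. For $R_*$, split the rows and columns of $\tilde B\,\mathrm{diag}(\theta)$ into old and new. The nuclear norm is at least the sum of the nuclear norms of the two diagonal blocks, and the new block has Frobenius norm at least $\|\theta''\|_2$.

So $(\theta^*,0)$, which we again call $\theta^*$, is a strict local minimizer of $R+C\varepsilon$. Choose a closed ball around it on which it is the unique minimizer and none of its nonzero weights vanishes.

The subset of the boundary sphere where $R\le R(\theta^*)$ is compact, and $\varepsilon>0$ there. Thus $\mathcal L\ge\ell_0$ on this subset, for some $\ell_0>0$. If $\lambda<\ell_0/R(\theta^*)$, then on the whole sphere

$$\mathcal L+\lambda R>\lambda R(\theta^*)=(\mathcal L+\lambda R)(\theta^*).$$

The minimum over the ball is therefore attained in its interior, which proves the first claim. The interior points whose objective is below its minimum on the sphere form a nonempty open set. No continuous non-increasing path from this set reaches the sphere, which proves the second claim. The strict gap between the center and the compact sphere persists under small changes of the data. ∎

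### A.4 Proof of Proposition 4

By positivity, every $\zeta_v^*$ strictly increases in the direction $\mathbf 1=(1,\dots,1)$. So the open set where all hidden $\zeta_v^*$ are positive is nonempty. Choose $n_0+1$ affinely independent samples in it. For $\theta$ near $\theta^*$, we have $f=\zeta_o^\theta$ at these samples. Therefore $\zeta_o^\theta-\zeta_o^*=O(\varepsilon)$.

For each probe $q$, add the samples $q$, $q-\eta\mathbf 1$ and $q-2\eta\mathbf 1$. Take $\eta>0$ small and then $\theta$ close to $\theta^*$. By continuity, every hidden neuron outside $S=S(q)$ has positive pre-activation at these three samples.

Let $\kappa_v^\theta$ be the sum, over paths from $v$ to $o$, of the product of the weights. It is positive and bounded away from zero near $\theta^*$. Since $S$ lies in one layer and $\sigma(z)=z+\sigma(-z)$, at the three samples we have

$$f(x;\theta)-\zeta_o^\theta(x)=\sum_{v\in S}\kappa_v^\theta\,\sigma(-\zeta_v^\theta(x)).\tag{5}$$

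The left side is within $O(\varepsilon)$ of its value at $\theta^*$.

At the two shifted samples, $\zeta_v^\theta<0$ for all $v\in S$. There the right side equals the affine function $-\sum_{v\in S}\kappa_v^\theta\zeta_v^\theta$. Extrapolating linearly to $q$, where this function vanishes for $\theta=\theta^*$, gives

$$\sum_{v\in S}\kappa_v^\theta\zeta_v^\theta(q)=O(\varepsilon).$$

At $q$ itself, (5) gives $\sum_{v\in S}\kappa_v^\theta\sigma(-\zeta_v^\theta(q))=O(\varepsilon)$. Using $|z|=z+2\sigma(-z)$, we conclude that

$$\sum_{v\in S}\kappa_v^\theta\,|\zeta_v^\theta(q)|=O(\varepsilon).$$

Every term is nonnegative, so each is $O(\varepsilon)$. ∎

### A.5 Proof of Theorem 2

**The network.** Write $[b]=\{1,\dots,b\}$. The input coordinates are $x_{s,a}$, for $s\in[L]$ and $a\in[b]$, with basis vectors $\mathbf e_{s,a}$. The neurons of layer $l$ are the words $v=a_l\cdots a_L$ over $[b]$. The *children* of $v$ are the words $av$ if $l\ge2$, and the inputs $x_{s,a_s}$ if $l=1$.

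Put $\mu_l=(L+1)(b+1)^{l-1}$. Define $\theta^*$ by the pre-activations and output

$$z_v=\sum_sx_{s,a_s}-1\quad(l=1),\qquad z_v=\mu_{l-1}\Big(\sum_a\sigma(z_{av})-1\Big)\quad(l\ge2),\qquad f=\mu_L\sum_a\sigma(z_a).$$

Call the non-bias edges appearing here *tree edges*, and the remaining non-bias edges *zero edges*.

The parameter $\theta^*$ is positive. At a neuron of layer $l$, the absolute incoming weights sum to $\mu_l$, which is also its only nonzero outgoing weight. Hence

$$\tilde B\,|\theta^*|=0.\tag{6}$$

Let $\bar x_s=\frac1b\sum_ax_{s,a}$. By induction on $l$,

$$\zeta_v^*(x)=\gamma_l\Big(\sum_{s<l}\bar x_s+\sum_{s\ge l}x_{s,a_s}-r_l\Big),\tag{7}$$

where $\gamma_1=r_1=1$, $\gamma_l=b\mu_{l-1}\gamma_{l-1}$ and $r_l=r_{l-1}+1/(b\gamma_{l-1})$.

**The probes.** Put $p_l=(r_l/L)\mathbf 1$ and $w_{l,i}=\sum_{j\ne i}\mathbf e_{l,j}$. For a small $\eta>0$, let

$$P_1=\Big\{\sum_a\mathbf e_{s,a}:s\in[L]\Big\},\qquad P_l=\Big\{p_l+\eta\Big(\mathbf e_{l-1,j}-\frac1b\sum_a\mathbf e_{l-1,a}\Big):j\in[b]\Big\}\quad(l\ge2).$$

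At $p_l$ and on $P_l$, the functions (7) vanish in layer $l$ and are positive in the earlier hidden layers. For a large $M$ and each $l$, take the following points.

- **Type A:** $p_l+Mw_{l,i}$ and $p_l+2Mw_{l,i}$, for $i\in[b]$. The neurons of layer $l$ that vanish are those with $a_l=i$.
- **Type B:** $p+M\mathbf e_{l,i}$, for $p\in P_l$ and $i\in\{1,2\}$. The neurons of layer $l$ that vanish are those with $a_l\ne i$.

The added vectors decrease none of the functions (7). They raise $\bar x_l$ by at least $M/b$, which makes all later layers positive. So these points are probes.

There are $2bL+2L+2b(L-1)\le5bL-2b$ of them. Proposition 4 therefore uses at most $bL+1+3(5bL-2b)\le16bL$ samples.

**The linearized problem.** Let $\Delta\in\mathbb R^E$ vanish on the biases, and let $\dot\zeta_v$ be the derivative of $\zeta_v^\theta$ at $\theta^*$ in the direction $\Delta$. Then

$$\dot\zeta_v=\sum_u\big(\Delta_{uv}\zeta_u^*+\theta_{uv}^*\dot\zeta_u\big),\tag{8}$$

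where $u$ ranges over the previous layer. For an input $u$, $\zeta_u^*$ is its coordinate and $\dot\zeta_u=0$.

Let $\mathcal T\Delta$ list the coefficients of $\dot\zeta_o$ and the values $\dot\zeta_v(q)$, for all the probes $q$ above and all $v\in S(q)$. The directional derivative of $R_1$ is

$$\mathcal D(\Delta)=\sum_{e\text{ tree}}\Delta_e+\sum_{e\text{ zero}}|\Delta_e|.$$

**Lemma 3.** *If $\mathcal T\Delta=0$ and $\mathcal D(\Delta)\le0$, then $\Delta=0$.*

*Proof.* For $v=a_l\cdots a_L$, the two probes of type A with $i=a_l$ give

$$\dot\zeta_v(p_l)=0,\qquad\partial_{w_{l,a_l}}\dot\zeta_v=0.\tag{9}$$

*Step 1: $\Delta$ is nonnegative on zero edges.* On the line $\mathbb R\mathbf 1$, all the functions $\zeta_u^*$ of one layer coincide. Suppose that $\dot\zeta_u$ vanishes on this line for all $u$ in layer $l-1$, as it does for the inputs. By (8), for $v$ in layer $l$, the restriction of $\dot\zeta_v$ to the line is $\sum_u\Delta_{uv}$ times the common function of layer $l-1$.

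That function is nonzero at $p_l$, so (9) forces $\sum_u\Delta_{uv}=0$. Hence $\dot\zeta_v$ vanishes on the line, and the induction continues. At the output, the same conclusion follows from $\dot\zeta_o=0$.

Summing over $v$ gives $\sum_e\Delta_e=0$, and therefore

$$\mathcal D(\Delta)=\sum_{e\text{ zero}}(|\Delta_e|-\Delta_e).$$

Since $\mathcal D(\Delta)\le0$, we have $\Delta_e\ge0$ on every zero edge.

*Step 2: $\Delta$ vanishes on zero edges.* The slope $\partial_{w_{l,a_l}}\zeta_v^\theta$ is the sum of the weight products over all paths to $v$ from the inputs $x_{l,j}$ with $j\ne a_l$. None of these paths consists only of tree edges. Its derivative along $\Delta$ is thus a sum over the paths with exactly one zero edge $e$, each contributing a positive multiple of $\Delta_e$. By (9) and Step 1, all these $\Delta_e$ vanish.

It remains to see that every zero edge $(u,u')$ occurs in such a path. Its head $u'$ is hidden, since all edges into $o$ are tree edges. Say $u'$ lies in layer $k$. As $u$ is not a child of $u'$, there are $l\ge k$ and a letter $j$, different from the letter of $u'$ at position $l$, such that one of the following holds:

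- $u$ is the input $x_{l,j}$;
- $u$ is a word with letter $j$ at position $l$, in which case tree edges lead from $x_{l,j}$ to $u$.

Tree edges also lead from $u'$ to its suffix $v$ in layer $l$. Together with $(u,u')$, these edges form the required path.

*Step 3: $\Delta$ vanishes on tree edges.* Suppose that $\dot\zeta_u=0$ identically in layer $l-1$, and let $v$ be in layer $l$. Choose $i\in\{1,2\}$ with $i\ne a_l$. The children of $v$ do not depend on $x_{l,i}$. By (8), the probes of type B give

$$\sum_{u\text{ child of }v}\Delta_{uv}\,\zeta_u^*(p)=0\qquad(p\in P_l).$$

For $l=1$, the matrix of this system is the identity. For $l\ge2$, (7) shows that it equals

$$\gamma_{l-1}\Big(\eta I+\big(r_l-r_{l-1}-\eta/b\big)\mathbf 1\mathbf 1^\top\Big),$$

whose eigenvalues are $\gamma_{l-1}\eta$ and $1$. So all $\Delta_{uv}$ vanish, $\dot\zeta_v=0$, and the induction continues.

At the output we are left with $\sum_a\Delta_{ao}\zeta_a^*=0$. The functions $\zeta_a^*$ of layer $L$ are linearly independent by (7), so $\Delta=0$. ∎

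**Locking.** The function $\mathcal D$ is continuous and positively homogeneous. By Lemma 3, it is positive on the unit sphere of $\ker\mathcal T$. Compactness gives constants $c_0,C_0>0$ such that

$$\mathcal D(\Delta)+C_0\|\mathcal T\Delta\|\ge c_0\|\Delta\|$$

for all $\Delta$ vanishing on the biases.

All biases of $\theta^*$ are nonzero. So every nearby parameter can be written as $\theta=T_t(\theta^*+\Delta)$, with $t$ and $\Delta$ small and $\Delta$ vanishing on the biases. Rescaling preserves $\varepsilon$, so Proposition 4 and Taylor's formula give $\mathcal T\Delta=O(\varepsilon(\theta)+\|\Delta\|^2)$. Moreover,

$$R_1(\theta)-R_1(T_t\theta^*)=\mathcal D(\Delta)+O(\|t\|\,\|\Delta\|).$$

Hence, for some $C$ and all $\theta$ near $\theta^*$,

$$R_1(\theta)+C\varepsilon(\theta)\ge R_1(T_t\theta^*)+\tfrac{c_0}2\|\Delta\|.$$

Finally, $\exp z\ge1+z$ and (6) give

$$R_1(T_t\theta^*)\ge R_1(\theta^*)+t^\top\tilde B|\theta^*|=R_1(\theta^*),$$

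with equality only if $T_t\theta^*=\theta^*$. So $\theta^*$ is a strict local minimizer of $R_1+C\varepsilon$. ∎

### A.6 Proof of Theorem 3

**A template.** Consider a network with one input, $b$ first-layer neurons without biases, one second-layer neuron with a bias, and one output. Give it bias $-1$ and all other weights $1$.

On its rescaling orbit, $R_*$ is a coercive function of $t$. Indeed, $R_*(\theta)\ge\|\theta\|_2$, and along an input–output path through $v$ the entries of $\tilde B^\top t$ sum to $t_v$ before $v$ and to $-t_v$ after it.

This function also has a positive definite Hessian. In a direction $t'\ne0$, with $u=\tilde B^\top t'\ne0$, its second derivative is

$$\nabla^2R_*[\theta\odot u,\theta\odot u]+\sum_e\rho_e\theta_e^2u_e^2>0,$$

because $R_*$ is convex in $\theta$.

The minimizer on the orbit is therefore unique, and so it is symmetric in the $b$ first-layer neurons. Denote its input weights by $\alpha$, its middle weights by $\beta$, its bias by $-\gamma$ and its output weight by $\nu$. These four numbers are positive.

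Let $\Phi(t,\xi)$ be the value of $R_*$ after changing the middle weights of this minimizer to $\beta+\xi_a$ and applying $T_t$. On the subspace $\sum_a\xi_a=0$, the origin is a critical point of $\Phi$, by minimality in $t$ and symmetry in $\xi$. Since the Hessian in $t$ is positive definite, near the origin of this subspace we have

$$\Phi(t,\xi)\ge\Phi(0,0)+c_1\|t\|^2-C_1\|\xi\|^2,\tag{10}$$

where $c_1,C_1>0$ depend only on $b$.

**The network.** Let $\Gamma>1$ be a constant to be chosen, and put $s_j=\Gamma^{4j}$, $\phi_j=\Gamma^{-5j}$ and $\psi_j=(1-\phi_j^2)^{1/2}$. The inputs are $x_a$ and $x_j'$ for $a,j\in[b]$, with basis vectors $\mathbf e_a$ and $\mathbf e_j'$. Define $\theta^*$ by

$$z_{aj}=s_j\alpha(\phi_jx_a+\psi_jx_j'),\qquad z_j=s_j\Big(\beta\sum_a\sigma(z_{aj})-\gamma\Big),\qquad f=\sum_js_j\nu\,\sigma(z_j).$$

This parameter is positive. Its matrix $\Lambda$ is block diagonal, and block $j$ is $s_j^2$ times that of the template.

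**The probes.** All hidden $\zeta_v^*$ are constant in the direction $w=\sum_a\mathbf e_a-\sum_j(\phi_j/\psi_j)\mathbf e_j'$. We use two families of probes.

- For $i=1,2$ and large $M$, take $M\mathbf e_i$, where exactly the neurons $aj$ with $a\ne i$ vanish. Add its small positive displacements along each $\mathbf e_a$, each $\mathbf e_j'$ and $w$.
- Take the point with $x=0$ at which all second-layer neurons vanish. The first layer is positive there. Add its small positive displacements along each $\mathbf e_a-\mathbf e_1$ with $a\ge2$, each $\mathbf e_j'$ and $w$.

No displacement decreases a vanishing $\zeta_v^*$, so all these points are probes. Each hidden $\zeta_v^*$ vanishes at a base point and at $2b-1$ displacements of it in independent directions. These points affinely span its zero hyperplane.

There are at most $6b+5$ probes, so Proposition 4 uses at most $20b+16\le28b$ samples.

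**What the samples determine.** Write a nearby parameter as $\theta=T_t\tilde\theta$, where $\tilde\theta$ agrees with $\theta^*$ on the edges $x_j'\to aj$ and on the second-layer biases. Apply Proposition 4 to $\tilde\theta$.

The affine function $\zeta_{aj}^{\tilde\theta}-\zeta_{aj}^*$ is $O(\varepsilon)$ on a set spanning the zero hyperplane of $\zeta_{aj}^*$. It has zero slope in the transverse direction $\mathbf e_j'$. So all first-layer weights and biases are within $O(\varepsilon)$ of those of $\theta^*$.

Consequently, $\zeta_j^{\tilde\theta}-\zeta_j^*$ is $O(\varepsilon)$ at the origin, which is off the zero hyperplane of $\zeta_j^*$. Together with the probes, this shows that all its coefficients are $O(\varepsilon)$. The functions $\zeta_j^*$ are linearly independent, so the bound on $\zeta_o^{\tilde\theta}-\zeta_o^*$ also fixes the output weights up to $O(\varepsilon)$.

Thus $\tilde\theta$ is within $O(\varepsilon)$ of some $\theta^*+\omega$, where $\omega$ is supported between the two hidden layers and $\sum_{a,i}\omega_{ai,j}\zeta_{ai}^*=0$ for every $j$. Since $s_i\phi_i=s_i^{-1/4}$, this condition reads

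$$\sum_a\omega_{ai,j}=0\quad\text{for all }i,j,\qquad\sum_is_i^{-1/4}\omega_{ai,j}=0\quad\text{for all }a,j.\tag{11}$$

As $R_*$ is Lipschitz, for large $C$ we have

$$R_*(\theta)+C\varepsilon(\theta)\ge R_*\big(T_t(\theta^*+\omega)\big)+\varepsilon(\theta).$$

When $\varepsilon(\theta)=0$, we have $\theta=T_t(\theta^*+\omega)$. It therefore suffices to show that $(t,\omega)=(0,0)$ is a strict local minimizer of $R_*(T_t(\theta^*+\omega))$ subject to (11).

**The second-order estimate.** Call $e=(ai,j)$ a *cross edge* if $i\ne j$, and put $m_e=\min(s_i,s_j)$. By Lemma 1(a), $\rho_e\ge c_2/m_e$ at $\theta^*$, where $c_2>0$ depends only on $b$.

Let $t^j$ be the part of $t$ in block $j$, and let $\xi_a^j=\omega_{aj,j}/s_j$. Expanding in the squares of the cross weights gives, as $(t,\omega)\to0$,

$$R_*\big(T_t(\theta^*+\omega)\big)=\sum_js_j\Phi(t^j,\xi^j)+\big(\tfrac12+o(1)\big)\sum_{e\text{ cross}}\rho_e\omega_e^2.\tag{12}$$

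The first equation in (11) gives $\sum_a\xi_a^j=0$, so (10) applies. The second, together with Cauchy–Schwarz, gives

$$s_j(\xi_a^j)^2\le b\sum_{i\ne j}\frac{\omega_{ai,j}^2}{\sqrt{s_is_j}}\le\frac b{\Gamma^2}\sum_{i\ne j}\frac{\omega_{ai,j}^2}{\min(s_i,s_j)}.$$

Choose $\Gamma$ with $\Gamma^2>4bC_1/c_2$. Then (10) and (12) imply, near the origin,

$$R_*\big(T_t(\theta^*+\omega)\big)-R_*(\theta^*)\ge c_1\sum_js_j\|t^j\|^2+\frac{c_2}5\sum_{e\text{ cross}}\frac{\omega_e^2}{m_e}.$$

The right side vanishes only if $t=0$ and all cross weights are zero. In that case (11) forces $\omega=0$. Hence $\theta^*$ is locked for $R_*$. ∎
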